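\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathrm{W}_c}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}

\title{Fano's Bound Is Tight up to Logarithms for Outlier Exposure\\ over Convex Families on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
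\maketitle

\begin{abstract}
A classifier deployed in the open world has to flag out-of-distribution (OOD) inputs. Outlier exposure trains it to do so from in-distribution (ID) data and auxiliary outliers, possibly augmented over a Wasserstein ball. Known guarantees give sample sizes that suffice, but do not say how many samples are needed once something is known about the distributions. We answer this question up to logarithmic factors when the feature space is finite, the losses are bounded, and the admissible pairs of distributions form a convex set. For every model class, metric and radius, we prove a converse to Fano's inequality. If that inequality does not rule out excess risk $\eps$ from $n$ ID samples and $m$ outliers, then some learner attains excess risk $O(\Lambda\eps)$ with probability $2/3$ from $O(\Lambda n)$ ID samples and $O(\Lambda m)$ outliers. Here $\Lambda$ is logarithmic in $n+m$, in $1/\eps$, and in the number of bits of a labeled input. We also prove that, when both distributions range over one convex family and all detectors are allowed, outlier exposure is as hard as learning the distributions in total variation. This holds up to logarithmic factors that do not depend on the dimension, even with unlimited outliers. Both results fail without convexity. They concern sample size only, not running time.
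\end{abstract}

\section{Introduction}

Learning systems in the open world meet \emph{out-of-distribution} (OOD) data, which belong to none of the \emph{in-distribution} (ID) classes. Without further information, detecting such data is often impossible~\citep{fang2022}. Outlier exposure~\citep{hendrycks2019} supplies a sample of auxiliary outliers. Since these differ from the outliers seen at test time, \citet{wang2023} propose Distributional-Augmented OOD Learning (DAL), which trains against all distributions in a Wasserstein ball around the auxiliary one. They bound its excess risk by covering numbers of the model class.

The question behind that work is one of learnability: \emph{given what we know about the distributions, how many ID samples and how many outliers does detection require?} A covering number cannot answer it. It gives no lower bound, and it ignores the \emph{domain space}, that is, the set of distributions that may occur. Yet the domain space is what decides learnability in the theory of \citet{fang2022}. The corresponding question for ordinary classification goes back to \citet{benedek1991}, and the natural answer by metric entropy is false~\citep{dudley1994}.

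This paper gives an answer for every \emph{convex} domain space over a finite feature space, with bounded losses. Convexity means that a mixture of admissible distributions is admissible. It holds for knowledge expressed by density bounds, smoothness, moment bounds, symmetries, or a bound on the Wasserstein distance between the ID and auxiliary distributions. It also holds when nothing is known. Finite feature spaces include images with $d$ eight-bit pixels, for which the gap between our bounds grows only as $\log d$.

The answer is the lower bound given by Fano's inequality. Take a prior on domains. Compare the information needed to name a good predictor with the information carried by \emph{one} sample. The ratio bounds the sample size from below, and we show that its largest value over priors is nearly attained. Our contributions are as follows.

\begin{itemize}
\item We give a condition on $(n,m,\eps)$ that is necessary for excess risk $\eps$ with probability $3/4$. On convex domain spaces it is sufficient with probability $2/3$, after $n$, $m$ and $\eps$ are multiplied by a logarithmic factor (Theorem~\ref{thm:main}). The learner outputs a member of the model class and competes with that class, which is arbitrary. The theorem also covers every bounded-loss learning problem of this form on a finite sample space.

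\item We show that outlier exposure is no shortcut around modeling the data when both distributions range over one convex family (Theorem~\ref{thm:gen}). A learner that competes with all detectors yields a density estimator in total variation, with a polylogarithmic overhead in samples. A learner that competes with all Lipschitz detectors yields an estimator in Wasserstein distance, with overhead $O(\eps^{-2}\log(n/\eps))$. Neither overhead depends on the feature space.

\item We deduce a characterization of density estimation in total variation over any convex family on a finite space, up to logarithms and an additive $\eps^{-2}$ (Corollary~\ref{cor:tv}). We also show that neither theorem survives without convexity (Theorem~\ref{thm:nonconvex}).
\end{itemize}

Earlier work is discussed in Appendix~\ref{app:related}, and the notation is collected in Appendix~\ref{app:notation}.

\section{Outlier Exposure}

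Let $\cX$ be a finite feature space with a metric $c$, let $\mathcal{Y}$ be a finite label space, and put $\cZ=\cX\times\mathcal{Y}$. A \emph{domain} is a pair $\theta=(P,A)$, where $P$ is the ID distribution on $\cZ$ and $A$ is the auxiliary OOD distribution on $\cX$. A \emph{domain space} $\cD$ is a nonempty set of domains. Convex combinations of domains are taken in both components with the same weights. We write $Pf$ for the mean of $f$ under $P$, and $\W$ for the Wasserstein-1 distance. Logarithms are natural unless a base is shown.

\textbf{Model and Risks.} Let $\cW$ be any nonempty set of predictors. Each $w\in\cW$ has an ID loss $\ell_w:\cZ\to[0,1]$ and an OOD loss $u_w:\cX\to[0,1]$. Any weight between the two losses is absorbed by rescaling. For a radius $\rho\ge0$, the DAL risk of \citet{wang2023} is
\begin{equation}\label{eq:risk}
R(w;\theta)=P\ell_w+\sup_{Q:\,\W(Q,A)\le\rho}Qu_w .
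\end{equation}
It is the worst detection risk over all real OOD distributions within distance $\rho$ of $A$. The optimal risk and the excess risk are
\[
R^*(\theta)=\inf_{w\in\cW}R(w;\theta),\qquad \Delta(w;\theta)=R(w;\theta)-R^*(\theta).
\]
We say that $w$ \emph{$\eps$-serves} $\theta$ if $\Delta(w;\theta)\le\eps$.

\begin{problem}[Learning with Outlier Exposure]
A possibly randomized learner knows $\cD$. It receives $n$ samples from $P$ and $m$ samples from $A$, all independent, and outputs $\widehat w\in\cW$. It \emph{attains excess risk $\eps$ with probability $p$} if $\Pr[\Delta(\widehat w;\theta)\le\eps]\ge p$ for every $\theta\in\cD$. For which $(n,m,\eps)$ does such a learner exist?
\end{problem}

\textbf{Special Cases.} Taking $\rho=0$ gives plain outlier exposure. Taking also $m=0$ gives OOD detection from ID data alone, with $A$ as the unseen OOD distribution. Taking $u_w=0$ gives an arbitrary bounded-loss learning problem under a family of distributions.

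\section{Motivation}

Learning is hard if there are many domains that look alike but need different predictors. We measure these two features separately.

\begin{definition}[Fano Condition]\label{def:fano}
A \emph{prior} is a finitely supported distribution $\pi$ on $\cD$. Let $(\bar P,\bar A)$ be its mean, and define
\begin{align*}
I_{n,m}(\pi)&=n\,\E_\pi\KL(P\,\|\,\bar P)+m\,\E_\pi\KL(A\,\|\,\bar A),\\
q_\eps(\pi)&=\max_{w\in\cW}\ \pi\{\theta:\ w\text{ $\eps$-serves }\theta\}.
\end{align*}
Let $\psi(q)=\frac34\log\frac{3}{4q}+\frac14\log\frac{1}{4(1-q)}$ for $q<3/4$, and $\psi(q)=0$ otherwise. We say that \emph{$\F(n,m,\eps)$ holds} if
\begin{equation}\label{eq:fano}
\psi\big(q_\eps(\pi)\big)\le I_{n,m}(\pi)\qquad\text{for every prior }\pi .
\end{equation}
\end{definition}

The left side of Eq.~\eqref{eq:fano} grows like $\log(1/q_\eps)$, the cost of naming a good predictor. The right side uses only divergences between laws of a single sample. Neither side mentions a learner. The next lemma is a standard form of Fano's inequality~\citep[e.g.,][]{chen2016}.

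\begin{lemma}\label{lem:fano}
For any domain space, if some learner with $(n,m)$ samples attains excess risk $\eps$ with probability $3/4$, then $\F(n,m,\eps)$ holds.
\end{lemma}

A converse faces a clear obstacle. The quantity $I_{n,m}$ counts all information about the domain, including information that is useless for prediction. Convexity lets us remove the useless part. We group the domains that share a good predictor and replace each group by its average, which is again a domain. If Eq.~\eqref{eq:fano} holds for the averaged domains, then either new samples reveal the group, or the groups can be merged further.

\section{Learning Framework}

We now turn this alternative into a learner. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Theoretical Supports}

\begin{theorem}[Converse to Fano's Inequality]\label{thm:main}
Let $\cZ$ be finite, let the losses take values in $[0,1]$, and let $\cD$ be convex. Let $n,m\ge0$ be integers, let $\eps\in(0,1]$, and put
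\begin{equation}\label{eq:Lambda}
\Lambda=\Big\lceil\log_2\frac{2+(n+m)\log|\cZ|}{\eps}\Big\rceil .
\end{equation}
If $\F(n,m,\eps)$ holds, then some learner with $10^4\Lambda n$ ID samples and $10^4\Lambda m$ auxiliary samples attains excess risk $250\Lambda\eps$ with probability $2/3$.
\end{theorem}

The factor $\Lambda$ does not depend on $\cW$, $\cD$, $c$ or $\rho$. There is no additive term of order $n^{-1/2}$ or $m^{-1/2}$. The theorem therefore covers fast rates, very unequal sample sizes, and the case $m=0$.

For $m=n$, the condition $\F(n,n,\eps)$ says exactly that $n\ge n^*(\eps)$, where
\begin{equation}\label{eq:nstar}
n^*(\eps)=\sup_\pi\ \frac{\psi(q_\eps(\pi))}{\E_\pi\KL(P\,\|\,\bar P)+\E_\pi\KL(A\,\|\,\bar A)}\qquad(0/0=0).
\end{equation}
So Eq.~\eqref{eq:nstar} is the sample complexity of outlier exposure on a convex domain space, up to the logarithmic factors and the change of confidence in Theorem~\ref{thm:main}.

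\subsection{Proposed Algorithm}

By the minimax theorem, it is enough to succeed when the domain $\Theta$ is drawn from a known prior $\pi$. Algorithm~\ref{alg} does this. A \emph{certificate} is an affine function $L$ of the domain with $L\ge R^*$ everywhere. Certificates come from the dual form of Eq.~\eqref{eq:risk}, by fixing a predictor and a multiplier. The learner keeps a table that assigns a certificate to each candidate value of $\Theta$.

\begin{algorithm}[h]
\caption{Sample, Average and Merge}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a prior $\pi$, and samples from the unknown domain.
\STATE Assign certificates to the support of $\pi$ by Lemma~\ref{lem:merge}.
\FOR{$t=1$ \textbf{to} $\Lambda$}
\STATE \emph{Sample:} draw fresh data as in Lemma~\ref{lem:pin} with $K=12$, and update the posterior.
\STATE \emph{Average:} group the candidates by certificate, and take the posterior mean of each group.
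\STATE \emph{Merge:} apply Lemma~\ref{lem:merge} to these means, and give each candidate its group's new certificate.
\ENDFOR
\STATE Sample and average once more, with $K=9792\Lambda$.
\STATE \textbf{Output:} a predictor that $\eps$-serves the largest posterior mass of group means.
\end{algorithmic}
\end{algorithm}

Each round halves the entropy of the certificate, up to an additive term. Since certificates are affine, averaging preserves their expected value, so a round costs only $2\eps$ in risk. After $\Lambda$ rounds little entropy remains, and a last batch of samples lets one predictor serve most of the posterior.

\section{Detection and Distribution Learning}

Outlier exposure trains a detector directly. The alternative is to estimate both distributions and compare them. A detector is a simpler object than a distribution, so one may expect the direct approach to need far fewer samples.

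\textbf{Setup.} In this section there are no class labels, and $c\le1$. Both $P$ and $A$ range over a family $\cC$ of distributions on $\cX$, so $\cD=\cC\times\cC$. A \emph{detector} is a $1$-Lipschitz function $f:\cX\to[0,1]$, read as the probability of accepting an input as ID. Its risk is $P(1-f)+Af$. By Kantorovich duality, the optimal risk is $1-\W(P,A)$. For the discrete metric, every $f:\cX\to[0,1]$ is a detector and $\W=\TV$. DAL over all $f:\cX\to[0,1]$ with a fixed dual multiplier $\gamma>0$ reduces to this problem for the metric $\min\{1,\gamma c\}$.

One direction is immediate. Given estimates $\widehat P$ and $\widehat A$, a detector maximizing $(\widehat P-\widehat A)f$ has excess risk at most
\begin{equation}\label{eq:plugin}
2\W(P,\widehat P)+2\W(A,\widehat A).
\end{equation}

\subsection{Main Results}

\begin{theorem}[Detection Implies Distribution Learning]\label{thm:gen}
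Let $\cX$ be finite, let $c\le1$, and let $\cC$ be convex. Let $n\ge1$, $\eps\in(0,1/2]$ and $M=\lceil n/\eps\rceil$. Suppose that a learner that is given $A$ exactly, together with $n$ samples from $P$, has expected excess risk at most $\eps$ for all $P,A\in\cC$.
\begin{itemize}
\item[(a)] Some estimator with at most $n(1+\log M)/\eps^2$ samples has $\E\,\W(P,\widehat P)\le6\eps$ for all $P\in\cC$.
\item[(b)] If $c$ is the discrete metric, some estimator with at most $64n(1+\log M)\lceil\log_2(1/\eps)\rceil$ samples has $\E\,\TV(P,\widehat P)\le51\eps$ for all $P\in\cC$.
\end{itemize}
\end{theorem}

Consider the setting of part (b). By Eq.~\eqref{eq:plugin}, any worst-case excess risk achievable with $n$ ID samples and unlimited outliers is achievable, up to a constant, by density estimation from $O(n\log(n/\eps)\log(1/\eps))$ samples of each kind. Combining the two theorems also characterizes density estimation itself.

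\begin{corollary}\label{cor:tv}
Let $\cC$ be a convex family on a finite set $\cX$ with $|\cX|\ge2$, let $c$ be the discrete metric, and let $\eps\in(0,1/2]$. Define $n^*(\eps)$ by Eq.~\eqref{eq:nstar} for the detection problem above. Define $\Lambda$ by Eq.~\eqref{eq:Lambda} with $n=m=\max\{1,\lceil n^*(\eps)\rceil\}$. Then expected total variation error $\eps/16$ on $\cC$ requires at least $n^*(\eps)$ samples. Conversely, expected error $O(\Lambda\eps)$ is attainable with $O(\Lambda^4(n^*(\eps)+\eps^{-2}))$ samples. The implied constants are absolute.
\end{corollary}

\subsection{Ablation: Removing Convexity}

\begin{theorem}[Convexity Cannot Be Dropped]\label{thm:nonconvex}
Let $N\ge1$ be an integer.
\begin{itemize}
\item[(a)] There is a problem with a non-convex domain space and $|\cZ|\le32N^2$ for which $\F(8,0,\eps)$ holds for every $\eps>0$, but no learner with $N$ ID samples attains an excess risk below $1/(6\sqrt N)$ with probability $2/3$.
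\item[(b)] For each $\eps\in(0,1/2]$ there is a non-convex family $\cC$, with the discrete metric, on which a learner given $A$ has excess risk at most $\eps$ without any ID samples, while every estimator with $N$ samples has worst-case expected total variation error at least $1-\eps$.
\end{itemize}
\end{theorem}

In part (a), the conclusion of Theorem~\ref{thm:main} with $\eps=1/N$ would give excess risk $O(N^{-1}\log N)$ from $O(\log N)$ samples. This is false for large $N$.

\section{Conclusion}

We asked how many ID samples and outliers are needed for OOD detection. For convex domain spaces over finite feature spaces and bounded losses, Fano's lower bound gives the answer up to logarithmic factors, with or without Wasserstein augmentation. When the two distributions range over one convex family and the detector is unrestricted, the required sample size is essentially that of learning the distributions. A large statistical advantage for outlier exposure must therefore come from a restricted model class, from a domain space that is not of the form $\cC\times\cC$, or from non-convex prior knowledge.

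\appendix

\section{Related Works}\label{app:related}

\textbf{OOD Detection Theory.} \citet{fang2022} and \citet{garov2025} study learnability without auxiliary data for several particular domain spaces. \citet{wang2023} introduce the risk in Eq.~\eqref{eq:risk} and prove an upper bound by uniform convergence. Related upper bounds for Wasserstein-robust learning are given by \citet{sinha2018}, \citet{lee2018} and \citet{birrell2026}. For adversarial perturbations, \citet{montasser2026} and \citet{hanneke2026} obtain distribution-free sample complexities linear in the VC dimension, using improper learners. Theorem~\ref{thm:main} instead gives nearly matching bounds for each individual model class and convex domain space.

\textbf{Tightness of Information-Theoretic Lower Bounds.} Metric entropy determines minimax rates, under regularity conditions, when the loss is comparable to the statistical distance between models~\citep{lecam1973,birge1983,yangbarron1999,neykov2023}. An excess risk need not be comparable to any such distance. On convex models, two-point bounds are tight for estimating one linear functional~\citep{donoho1991,juditsky2009}. The closest general result we know is that of \citet{chen2024}, for interactive decision making. Their fractional covering number is the analogue of $\sup_\pi1/q_\eps(\pi)$. For convex classes, their upper bound multiplies its logarithm by a second complexity measure, which leaves a polynomial gap to their lower bounds. In our non-interactive setting, comparing $q_\eps(\pi)$ with the information of the same prior leaves a logarithmic gap.

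\textbf{Classification and Density Estimation.} \citet{yang1999} shows that classification has the same minimax rate as estimating the conditional probability for many nonparametric classes, under entropy conditions. Theorem~\ref{thm:gen} is a result of this kind that assumes only convexity of the family. \citet{diakonikolas2016} asks for a quantity that characterizes distribution learning in total variation, and \citet{lechner2024} rule out broad types of combinatorial dimensions. Corollary~\ref{cor:tv} does not conflict with their results: it requires convexity and allows a dependence on $\log\log|\cX|$.

\textbf{Origins of the Techniques.} Lemma~\ref{lem:pin} is a version of the pinning argument of \citet{montanari2008} and \citet{raghavendra2012}. Compressing a parameter to a near-optimal action appears in the analysis of Thompson sampling by \citet{dong2018}. The truncation in Theorem~\ref{thm:gen}(b) follows the classical link between uniform integrability and the absence of $\ell_1$-like sequences~\citep{kadec1962}. To our knowledge, the repeated use of Fano's condition on averaged domains is new, as is the reduction in Theorem~\ref{thm:gen}.

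\section{Notations}\label{app:notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\theta=(P,A)$, $\cD$, $\cC$ & a domain, the domain space, a family of distributions\\
$R$, $R^*$, $\Delta$ & risk, optimal risk, excess risk\\
$\pi$, $\Theta$ & a finitely supported prior, a domain drawn from it\\
$I_{n,m}$, $q_\eps$, $\psi$, $\F$ & the objects of Definition~\ref{def:fano}\\
$L$ & a certificate: an affine function with $L\ge R^*$\\
$H(\cdot)$, $H(\cdot\mid\cdot)$ & Shannon entropy, conditional entropy\\
$\|\cdot\|$, $\TV$ & the $\ell_1$ norm, and $\TV(P,Q)=\frac12\|P-Q\|$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Theorems}\label{app:proofs}

The proofs use Lemmas~\ref{lem:dual}--\ref{lem:mart} of Appendix~\ref{app:lemmas}.

\subsection{Proof of Lemma~\ref{lem:fano}}

\begin{proof}
Fix a prior with $q_\eps(\pi)<3/4$, and draw $\Theta\sim\pi$. Run the learner in two experiments: with data from $\Theta$, and with data from $(\bar P,\bar A)$ independent of $\Theta$. The KL divergence between the two joint laws is $I_{n,m}(\pi)$. The event $\{\Delta(\widehat w;\Theta)\le\eps\}$ has probability at least $3/4$ in the first experiment and at most $q_\eps(\pi)$ in the second. Data processing and monotonicity of the binary divergence give Eq.~\eqref{eq:fano}.
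\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a prior $\pi$ and draw $\Theta\sim\pi$. Given $\Theta$, all samples are drawn independently from its two components. Put $b=5+\log(2/\eps)$, and note that $b\le7\Lambda$.

\textbf{Step 1: the recursion.} For $t=0,\dots,\Lambda$, we construct data $D_t$ and a certificate $L_t$ that is a function of $(\Theta,D_t)$, such that
\begin{equation}\label{eq:inv}
\E L_t(\Theta)\le\E R^*(\Theta)+2(t+1)\eps .
\end{equation}
Write $h_t=H(L_t\mid D_t)$. Let $D_0$ be empty, and obtain $L_0$ by applying Lemma~\ref{lem:merge} to $\pi$. Then Eq.~\eqref{eq:inv} holds for $t=0$. Each expected divergence in $I_{n,m}(\pi)$ is the mutual information between $\Theta$ and one sample, so it is at most $\log|\cZ|$. Hence
\[
h_0\le3(n+m)\log|\cZ|+b .
\]

Given $(D_t,L_t)$, apply Lemma~\ref{lem:pin} with $K=12$. It extends $D_t$ to $D_{t+1}$ by at most $12n$ ID samples and $12m$ auxiliary samples. Let
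\[
\Theta_{t+1}=\E[\Theta\mid L_t,D_{t+1}],
\]
and let $\pi_{t+1}$ be its conditional law given $D_{t+1}$. By convexity of $\cD$, this law is a prior, and $\E I_{n,m}(\pi_{t+1})\le h_t/6$. For each value of $D_{t+1}$, apply Lemma~\ref{lem:merge} to $\pi_{t+1}$, and let $L_{t+1}$ be the certificate assigned to $\Theta_{t+1}$. Then
\begin{equation}\label{eq:halve}
h_{t+1}\le3\,\E I_{n,m}(\pi_{t+1})+b\le h_t/2+b .
\end{equation}
Both $L_t$ and $L_{t+1}$ are affine and are determined by $(L_t,D_{t+1})$. Therefore
\begin{align*}
\E L_{t+1}(\Theta)=\E L_{t+1}(\Theta_{t+1})
&\le\E R^*(\Theta_{t+1})+2\eps\\
&\le\E L_t(\Theta_{t+1})+2\eps=\E L_t(\Theta)+2\eps .
\end{align*}
This proves Eq.~\eqref{eq:inv} for $t+1$. Since $2^\Lambda\ge(n+m)\log|\cZ|$, Eq.~\eqref{eq:halve} gives $h_\Lambda\le3+2b\le17\Lambda$.

\textbf{Step 2: choosing the predictor.} Apply Lemma~\ref{lem:pin} to $(D_\Lambda,L_\Lambda)$ with $K=576\cdot17\Lambda=9792\Lambda$. Denote the extended data by $D'$, and let $\mathcal{G}=\sigma(L_\Lambda,D')$. Put $\Theta'=\E[\Theta\mid\mathcal{G}]$, and let $\pi'$ be its law given $D'$. Then $\E I_{n,m}(\pi')\le1/288$. In total we have used at most $9804\Lambda n$ ID samples and $9804\Lambda m$ auxiliary samples.

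Let $\widehat w$ attain the maximum in $q_\eps(\pi')$. It depends only on $D'$ and the known prior, so it defines a learner. Let $B=\{\Delta(\widehat w;\Theta')\le\eps\}$, an event in $\mathcal{G}$. By Eq.~\eqref{eq:q} and Jensen's inequality,
\begin{equation}\label{eq:B}
\Pr[B]=\E q_\eps(\pi')\ge\frac34-\sqrt{\tfrac12\E I_{n,m}(\pi')}\ge\frac34-\frac1{24}.
\end{equation}

\textbf{Step 3: returning to the true domain.} Put $g=R^*(\Theta')-\E[R^*(\Theta)\mid\mathcal{G}]$. By Lemma~\ref{lem:dual}, $R^*$ is concave, so $g\ge0$. Also $\E R^*(\Theta')\le\E L_\Lambda(\Theta')=\E L_\Lambda(\Theta)$, so Eq.~\eqref{eq:inv} gives $\E g\le2(\Lambda+1)\eps$. By concavity of $R(\widehat w;\cdot)$,
\[
\E[\Delta(\widehat w;\Theta)\mid\mathcal{G}]\le R(\widehat w;\Theta')-\E[R^*(\Theta)\mid\mathcal{G}]=\Delta(\widehat w;\Theta')+g .
\]
Thus $\E[\Delta(\widehat w;\Theta)\mathbf{1}_B]\le(2\Lambda+3)\eps\le5\Lambda\eps$. Since $\Delta\ge0$, Markov's inequality and Eq.~\eqref{eq:B} yield
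\begin{equation}\label{eq:bayes}
\Pr[\Delta(\widehat w;\Theta)\le240\Lambda\eps]\ge\frac34-\frac1{24}-\frac1{48}=\frac23+\frac1{48}.
\end{equation}

\textbf{Step 4: removing the prior.} Choose $\tau>0$ with $4\tau\le\eps$ and $10^4\Lambda(n+m)\tau\le1/48$. As $\cZ$ is finite, there is a finite set $\cD_0\subseteq\cD$ such that every domain in $\cD$ is within $\tau$ of a member of $\cD_0$, in total variation in both components.

Consider the game in which one player picks a deterministic learner, the other picks $\theta\in\cD_0$, and the payoff is $\Pr[\Delta(\widehat w;\theta)\le240\Lambda\eps]$. There are finitely many data sets, and a predictor matters only through the subset of $\cD_0$ that it serves. So the game is finite. By Eq.~\eqref{eq:bayes} and von Neumann's minimax theorem, some randomized learner has payoff at least $2/3+1/48$ at every $\theta\in\cD_0$.

Moving to a domain within distance $\tau$ changes the law of the data by at most $1/48$ in total variation. By Lemma~\ref{lem:dual}, it changes every excess risk by at most $4\tau\le\eps$. The same learner therefore attains excess risk $250\Lambda\eps$ with probability $2/3$ on all of $\cD$.
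\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
Estimators with a fixed sample size form a compact convex set. The expected error is continuous and convex in the estimator, and linear in the prior. By the minimax theorem~\citep{sion1958}, it suffices to attain the stated errors when $P$ is drawn from an arbitrary known, finitely supported prior on $\cC$.

Let $\mu=\E P$, and let $P_1=P,P_2,\dots,P_M$ be independent draws from the prior. Split the samples from $P$ into blocks of size $n$. Let $\mathcal{F}_j$ be generated by the first $j$ blocks, and put $\bar P_j=\E[P\mid\mathcal{F}_j]$. Applying Eq.~\eqref{eq:progress} to the posterior given $\mathcal{F}_j$ gives
\begin{equation}\label{eq:step}
\E\,\W(P,\bar P_j)\le\eps+\E\,\W(\bar P_{j+1},\bar P_j).
\end{equation}
So it is enough to find a block in which the posterior mean moves little.

\textbf{Part (a).} Let $\kappa$ be a Markov kernel that optimally transports $M^{-1}\sum_iP_i$ to $\mu$, chosen as a function of this average. Put $U=P_1\kappa$. Since $\sum_iP_i\kappa=M\mu$, we have $U\le M\mu$ pointwise. By symmetry, $\E U=\mu$.

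The costs of moving the $P_i$ by $\kappa$ average to $\W(M^{-1}\sum_iP_i,\mu)$. Symmetry and Eq.~\eqref{eq:lln} therefore give $\E\,\W(P,U)\le2\eps$. Let $U_j=\E[U\mid\mathcal{F}_j]$. By convexity of $\W$, we have $\E\,\W(\bar P_j,U_j)\le2\eps$ for all $j$.

Apply Lemma~\ref{lem:mart} with $\nu=\mu$ and $J=\lceil(1+\log M)/\eps^2\rceil$. It gives $j<J$ with $\E\,\TV(U_{j+1},U_j)\le\eps$. Since $c\le1$, we have $\W\le\TV$, and hence $\E\,\W(\bar P_{j+1},\bar P_j)\le5\eps$. By Eq.~\eqref{eq:step}, the estimator $\bar P_j$ has expected error at most $6\eps$. It uses $jn\le n(1+\log M)/\eps^2$ samples.

\textbf{Part (b).} Let $V_i=P_i-\mu$ and $V=V_1$. Put $\nu(x)=\E|V(x)|$ and $r=\|\nu\|=\E\|P-\mu\|$. Define
\[
V'(x)=V(x)\,\mathbf{1}\{|V(x)|\le M\nu(x)\}.
\]
Fix $x$. By Markov's inequality, $\Pr[|V(x)|>M\nu(x)]\le1/M$. Let $\sigma_i$ be independent random signs. Since the $V_i(x)$ are independent and centered, symmetrization gives
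\begin{align*}
2\,\E\Big|\sum_iV_i(x)\Big|\ge\E\Big|\sum_i\sigma_iV_i(x)\Big|
&\ge\E\max_i|V_i(x)|\\
&\ge M\Big(1-\frac1M\Big)^{M-1}\E|V(x)-V'(x)| .
\end{align*}
The last step keeps only the events on which exactly one $|V_i(x)|$ exceeds $M\nu(x)$. Now use $(1-1/M)^{M-1}\ge1/3$, sum over $x$, and apply Eq.~\eqref{eq:lln}:
\begin{equation}\label{eq:trunc}
\E\|V-V'\|\le6\,\E\Big\|\frac1M\sum_iV_i\Big\|\le24\eps .
\end{equation}

Let $U$ be the vector that lists the positive and the negative parts of $V'$. Apply Lemma~\ref{lem:mart} to $U$ with the reference vector $(\nu,\nu)$, whose norm is $2r$, and with $J=\lceil64(1+\log M)\rceil$. For some $j<J$,
\[
\E\big\|\E[V'\mid\mathcal{F}_{j+1}]-\E[V'\mid\mathcal{F}_j]\big\|\le r/2 .
\]
With Eq.~\eqref{eq:trunc}, this gives $\E\|\bar P_{j+1}-\bar P_j\|\le r/2+48\eps$. By Eq.~\eqref{eq:step},
\[
\E\|P-\bar P_j\|\le r/2+50\eps .
\]
This stage uses at most $64n(1+\log M)$ samples. The resulting posterior is again a finitely supported prior on $\cC$, so the stage can be repeated with fresh samples. Initially $r\le2$. After $\lceil\log_2(1/\eps)\rceil$ stages, the expected $\ell_1$ error of the posterior mean is at most $2\eps+100\eps$. Its expected total variation error is thus at most $51\eps$.
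\end{proof}

\subsection{Proof of Corollary~\ref{cor:tv}}

\begin{proof}
Suppose that $N$ samples give expected error $\eps/16$. By Eq.~\eqref{eq:plugin}, $(N,N)$ samples give expected excess risk at most $\eps/4$, and hence excess risk $\eps$ with probability $3/4$. Lemma~\ref{lem:fano} gives $N\ge n^*(\eps)$.

Conversely, $\F(n,n,\eps)$ holds. Given $A$, run the learner of Theorem~\ref{thm:main} independently $k=\lceil\log_3(1/\eps)\rceil$ times, simulating the auxiliary samples. With probability at least $1-\eps$, some output has excess risk at most $250\Lambda\eps$. No excess risk exceeds $2$.

Estimate the risks of the $k$ outputs from $\lceil k/\eps^2\rceil$ fresh ID samples, and select the best. Each estimate has variance at most $\eps^2/(4k)$, so the expected largest error is at most $\eps/2$. The selected detector has expected excess risk at most $\eps'=253\Lambda\eps$. It uses $n'=O(\Lambda^2(n+\eps^{-2}))$ ID samples.

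If $\eps'>1/2$, every estimator has error $O(\Lambda\eps)$. Otherwise apply Theorem~\ref{thm:gen}(b) with $(n',\eps')$. Both of its logarithmic factors are $O(\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

\begin{proof}
For a prime $p$, let $\cX=\mathbb{F}_p^2$. For a polynomial $g$ over $\mathbb{F}_p$ of degree at most $N$, let $G_g$ be uniform on the graph $\{(t,g(t)):t\in\mathbb{F}_p\}$. Distinct graphs share at most $N$ points.

\textbf{Part (a).} Take $p\in[2N,4N]$ and $\beta=1/(12\sqrt N)$. Use the polynomials whose coefficient $s(g)$ of $t^N$ lies in $\{0,1\}$. Under $P_g$, the feature has law $G_g$. The label $y\in\{0,1\}$ is independent of it and equals $s(g)$ with probability $1/2+\beta$. Let $A$ be fixed, and let $\cW=\{0,1\}$, $\ell_w(x,y)=\mathbf{1}\{w\ne y\}$ and $u_w=0$. The predictor $s(g)$ is optimal, and the other has excess risk $2\beta$.

Every prior has $q_\eps\ge1/2$. If $q_\eps<3/4$, both values of $s$ have prior probability above $1/4$. Two independent draws from the prior then differ with probability at least $3/8$, and distinct $P_g$ are at total variation distance at least $1/2$. By the triangle inequality, $\E\,\TV(P,\bar P)\ge3/32$. Pinsker's and Jensen's inequalities give
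\[
I_{8,0}(\pi)\ge16\,(3/32)^2>0.14>\psi(1/2)\ge\psi(q_\eps).
\]
So $\F(8,0,\eps)$ holds.

Now draw $g$ uniformly. Given $s(g)$, its values at any $N$ distinct points are independent and uniform. The $N$ observed features are therefore independent of $s(g)$ and the labels. The two label distributions have KL divergence at most $16\beta^2$. The two laws of the $N$ labels are thus at total variation distance at most $\sqrt{8N\beta^2}<1/3$. No learner identifies $s(g)$ with probability $2/3$.

\textbf{Part (b).} Take $p\ge(N+1)/\eps$, and let $\cC$ consist of all the $G_g$. Given $A$, accept exactly the points outside its support. If $P=A$, every detector is optimal. Otherwise this detector has risk at most $N/p\le\eps$.

For estimation, draw $g$ uniformly. Given $N$ samples, $g(t)$ is uniform at each unobserved $t$. The observed values of $t$ contribute at most $N/p$ to $\sum_x\min\{G_g(x),\widehat P(x)\}$. The others contribute at most $1/p$ in expectation. Hence $\E\,\TV(G_g,\widehat P)\ge1-(N+1)/p\ge1-\eps$.
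\end{proof}

\section{Necessary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:dual}
The functions $R(w;\cdot)$ and $R^*$ are concave. Each changes by at most $\TV(P,P')+\TV(A,A')$ between $(P,A)$ and $(P',A')$. For each $w$ and $\eps\in(0,1]$, there are at most $2/\eps$ certificates whose pointwise minimum is at most $R(w;\cdot)+\eps$.
\end{lemma}

\begin{proof}
If $\rho=0$, then $R(w;\cdot)$ is affine and is itself a certificate, and the claims follow. If $\rho>0$, linear programming duality~\citep[the finite case of][]{blanchet2019} gives $R(w;\theta)=\inf_{\gamma\ge0}L_\gamma(\theta)$, where
\[
L_\gamma(P,A)=P\ell_w+\gamma\rho+A\phi_\gamma,\qquad
\phi_\gamma(x)=\max_{x'}\{u_w(x')-\gamma c(x,x')\}\in[0,1].
\]
Each $L_\gamma$ is a certificate and has the stated continuity. Concavity and continuity pass to infima. Since $A\phi_0\le1$, only $\gamma\rho\le1$ matters. Since $\phi_\gamma$ is nonincreasing in $\gamma$, rounding $\gamma\rho$ up to a positive multiple of $\eps$ raises $L_\gamma$ by at most $\eps$. This leaves $\lceil1/\eps\rceil\le2/\eps$ values of $\gamma$.
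\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Assume $\F(n,m,\eps)$ with $\eps\in(0,1]$. Every prior $\pi$ satisfies
\begin{equation}\label{eq:q}
q_\eps(\pi)\ge e^{-2I_{n,m}(\pi)-1}\qquad\text{and}\qquad q_\eps(\pi)\ge\tfrac34-\sqrt{I_{n,m}(\pi)/2}.
\end{equation}
Moreover, one can assign a certificate $L^\theta$ to each $\theta$ in the support of $\pi$ so that $L^\theta(\theta)\le R^*(\theta)+2\eps$ and, for $\Theta\sim\pi$,
\[
H(L^\Theta)\le3I_{n,m}(\pi)+5+\log(2/\eps).
\]
\end{lemma}

\begin{proof}
Both bounds in Eq.~\eqref{eq:q} are trivial if $q_\eps\ge3/4$. For $q<3/4$, we have $\psi(q)\ge\frac34\log(1/q)-\log2$, and $\psi(q)\ge2(3/4-q)^2$ by Pinsker's inequality. With Eq.~\eqref{eq:fano}, these give Eq.~\eqref{eq:q}.

Write $I=I_{n,m}(\pi)$, and define the \emph{shell} of $\theta=(P,A)$ by
\[
s(\theta)=1+\big\lfloor n\,\KL(P\,\|\,\bar P)+m\,\KL(A\,\|\,\bar A)\big\rfloor .
\]
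Then $\E s(\Theta)\le1+I$. For any prior, the function $Q\mapsto\E\,\KL(P\,\|\,Q)$ is minimized at the mean of $P$, and likewise for $A$. Hence every prior $\pi'$ supported in shell $s$ has $I_{n,m}(\pi')\le s$.

Within shell $s$, choose predictors greedily. By Eq.~\eqref{eq:q}, applied to $\pi$ conditioned on the domains of the shell not yet served, the next predictor can $\eps$-serve at least a fraction $e^{-2s-1}$ of their mass. Let $k(\theta)\ge1$ be the index of the first chosen predictor that serves $\theta$. Then $\E[k\mid s]\le e^{2s+1}$.

A positive integer random variable with mean $a$ has entropy at most $1+\log a$. Thus
\[
H(s,k)\le\big(1+\log(1+I)\big)+\big(2+2\,\E s\big)\le3I+5 .
\]
The pair $(s,k)$ determines a predictor that $\eps$-serves $\theta$. Among its at most $2/\eps$ certificates from Lemma~\ref{lem:dual}, let $L^\theta$ be one that is smallest at $\theta$. This adds at most $\eps$ to the value and $\log(2/\eps)$ to the entropy.
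\end{proof}

\begin{lemma}[Sampling]\label{lem:pin}
Let $\cD$ be convex and let $\Theta$ be drawn from a prior. Let $D$ be finitely many samples from $\Theta$, let $L$ be a function of $(\Theta,D)$, and let $K\ge1$ be an integer. There are integers $0\le i\le Kn$ and $0\le j\le Km$ with the following property. Let $D'$ consist of $D$, $i$ fresh ID samples and $j$ fresh auxiliary samples, and let $\pi'$ be the conditional law of $\E[\Theta\mid L,D']$ given $D'$. Then $\pi'$ is a prior, and
\[
\E I_{n,m}(\pi')\le2H(L\mid D)/K .
\]
\end{lemma}

\begin{proof}
Write $(P',A')=\E[\Theta\mid L,D']$. It takes finitely many values, each a convex combination of members of $\cD$. So $\pi'$ is a prior.

Let $h(i,j)=H(L\mid D')$. Given $\Theta$, the next ID sample is independent of $(L,D')$. Its conditional law given $(L,D')$ is therefore $P'$, and its conditional law given $D'$ is $\E[P'\mid D']$. Computing its conditional mutual information with $L$ in two ways gives
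\[
\E\,\KL\big(P'\,\big\|\,\E[P'\mid D']\big)=h(i,j)-h(i+1,j).
\]
The same argument applies to the next auxiliary sample. Hence
\[
\E I_{n,m}(\pi')=n\,[h(i,j)-h(i+1,j)]+m\,[h(i,j)-h(i,j+1)].
\]
Average over $0\le i<Kn$ and $0\le j<Km$, keeping $i=0$ if $n=0$ and $j=0$ if $m=0$. The first term telescopes in $i$, and the second in $j$. Since $0\le h\le H(L\mid D)$, each has average at most $H(L\mid D)/K$. Some pair $(i,j)$ does no worse than the average.
\end{proof}

\begin{lemma}\label{lem:progress}
Assume the hypotheses of Theorem~\ref{thm:gen}. Let $P,P_1,\dots,P_M$ be independent draws from a finitely supported prior on $\cC$ with mean $\mu$, and let $S$ consist of $n$ samples from $P$. Then
\begin{align}
\E\,\W(P,\mu)&\le\eps+\E\,\W\big(\E[P\mid S],\mu\big),\label{eq:progress}\\
\E\,\W\Big(\frac1M\sum_{i=1}^MP_i,\ \mu\Big)&\le2\eps .\label{eq:lln}
\end{align}
\end{lemma}

\begin{proof}
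By convexity, $\mu\in\cC$. Run the learner on $S$ with $A=\mu$, and call its output $f$. Its guarantee says that $\E(P-\mu)f\ge\E\,\W(P,\mu)-\eps$. Since $f$ is $1$-Lipschitz and is independent of $P$ given $S$,
\[
\E(P-\mu)f=\E\big(\E[P\mid S]-\mu\big)f\le\E\,\W\big(\E[P\mid S],\mu\big).
\]
This proves Eq.~\eqref{eq:progress}.

The average $\widetilde P=M^{-1}\sum_iP_i$ also lies in $\cC$ and has mean $\mu$, so Eq.~\eqref{eq:progress} applies to its law. Generate $n$ samples $\widetilde S$ from $\widetilde P$ by first drawing $n$ uniform indices. Condition on these indices, on the selected $P_i$, and on $\widetilde S$. Every unselected $P_i$ still has mean $\mu$. So the conditional mean of $\widetilde P$ is within $n/M\le\eps$ of $\mu$ in total variation. By Jensen's inequality, the same holds for $\E[\widetilde P\mid\widetilde S]$. Since $\W\le\TV$, Eq.~\eqref{eq:lln} follows.
\end{proof}

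\begin{lemma}\label{lem:mart}
Let $M\ge1$, let $\nu$ be a fixed nonnegative vector of finite length, and let $U$ be a random vector with $0\le U\le M\nu$ and $\E U\le\nu$ coordinatewise. Let $U_j=\E[U\mid\mathcal{F}_j]$ for a filtration $(\mathcal{F}_j)_{j\ge0}$. For each integer $J\ge1$, there is $0\le j<J$ with
\[
\E\|U_{j+1}-U_j\|\le2\|\nu\|\sqrt{(1+\log M)/J}.
\]
\end{lemma}

\begin{proof}
Discard the coordinates with $\nu(x)=0$, and let $\Phi_j=\E\sum_xU_j(x)\log(U_j(x)/\nu(x))$. Then $-\|\nu\|\le\Phi_j\le\|\nu\|\log M$. So some $j<J$ has $\Phi_{j+1}-\Phi_j\le\|\nu\|(1+\log M)/J$.

For $a,a'\ge0$, we have $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. With the martingale property, this gives
\[
\Phi_{j+1}-\Phi_j=\E\sum_x\Big[U_{j+1}\log\frac{U_{j+1}}{U_j}-U_{j+1}+U_j\Big]\ge\E\sum_x\big(\sqrt{U_{j+1}}-\sqrt{U_j}\big)^2 .
\]
Also $\E\sum_x(\sqrt{U_{j+1}}+\sqrt{U_j})^2\le4\|\nu\|$. The Cauchy--Schwarz inequality now yields
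\[
\big(\E\|U_{j+1}-U_j\|\big)^2\le4\|\nu\|\,(\Phi_{j+1}-\Phi_j),
\]
which proves the claim.
\end{proof}

\section{Further Discussions}

\subsection{Understanding the Fano Condition}

The condition is a local entropy bound. For $(P_0,A_0)\in\cD$ and $t>0$, consider the ball
\[
\{(P,A)\in\cD:\ n\,\KL(P\,\|\,P_0)+m\,\KL(A\,\|\,A_0)\le t\}.
\]
If $\F(n,m,\eps)$ holds, Eq.~\eqref{eq:q} shows that one predictor serves at least a fraction $e^{-2t-1}$ of any prior on this ball.

Conversely, let $\cD$ be convex, and suppose that every such ball is $\eps$-served by at most $e^t$ predictors. For a prior with $I=I_{n,m}(\pi)$, Markov's inequality puts mass at least $3/4$ in each ball of radius $t>4I$ around its mean. Hence $q_\eps\ge\frac34e^{-4I}$ and $\psi(q_\eps)\le3I$. So $\F(3n,3m,\eps)$ holds. To apply Theorem~\ref{thm:main}, it is therefore enough to count the predictors needed for each KL ball.

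\subsection{Limitations}

Our learners come from a minimax argument, and we make no claim about their running time or about the empirical minimizer used in DAL. All results are proved for finite feature spaces. Theorem~\ref{thm:main} loses a factor $\Lambda$ in both accuracy and sample size, and we have not shown that either loss is necessary. It also requires the learner's output class to be the class it competes with, although that class may contain all predictors. Finally, we do not know whether the factor $\eps^{-2}$ in Theorem~\ref{thm:gen}(a) can be replaced by a logarithm for general metrics.

\end{document}
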